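# SCALAR LABELS FOR POINT-TO-SET MAPS: THE EXTRA DIMENSION IS NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Garcia and Gould followed the vector-labeled homotopy path of a continuous function using neither a linear system nor an extra dimension. We show that for point-to-set maps in $R^n$, $n\ge2$, these two savings cannot be had together. Labels are assumed deterministic, and each is computed from its own evaluation, which may return any point of the image set. Then no scalar labeling in $R^n$, however fine the grid, approximates fixed points of all upper semicontinuous convex-valued maps into the unit ball. With one extra dimension, $n+1$ labels suffice to do so and to follow the homotopy in the limit. The construction uses exponentially many evaluations, and this is shown to be unavoidable.

## 1. INTRODUCTION

A simplicial algorithm may attach either a vector or an integer to each vertex. Merrill's algorithm [9] uses vectors. It follows the solutions of $\lambda f(x)+(1-\lambda)x=0$ by pivoting on a linear system and on a triangulation of the "sandwich" $R^n\times[0,1]$. Garcia and Gould [2] asked whether vector labelings can be expressed by scalar ones. For continuous $f$, under a nondegeneracy assumption, they followed the same path with the labels $1,\dots,n+1$ on a triangulation of $R^n$ itself. They continued this work in [3].

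Vector labels, however, were developed by Eaves [1] and Merrill for the larger class of point-to-set maps. For this class the extra dimension can be removed if the linear system is retained (van der Laan and Talman [7], Talman [14]). It is well known that the usual scalar labelings are inadequate here, because a small completely labeled simplex need not be near a solution. See Todd [15], and also Shmalo [13], who reviews attempts to obtain Kakutani's theorem directly from Sperner's lemma.

That observation does not decide whether some other scalar labeling will serve. A labeling may vary from vertex to vertex, and only the simplex actually reached has to be correct. We know of no earlier result covering all such labelings.

The main result of this paper is that the answer depends on the extra dimension. We take $n\ge2$, maps into the unit ball, and deterministic labels, each computed from one evaluation that may return any point of the image set.

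* In $R^n$, every scalar labeling fails on some member of a fixed finite family of maps. It either does not stop, or stops at a distance from the solution set that does not decrease with the grid size (Theorem 1).
* In $R^n\times[0,1]$, finely triangulated in all $n+1$ directions, there is for each accuracy a labeling by $1,\dots,n+1$ for which ordinary complementary pivoting shadows a run of Merrill's algorithm (Theorem 2).
* With $m$ labels and accuracy $\delta\le1/2$, at least $(2\delta)^{1-n}$ evaluations are needed if $m\le 2e^{(n-1)\delta^2/2}$. This holds even for constant maps (Theorem 3).

The threshold has a simple source. A path that enters a simplex has $n$ ways to continue in $R^n$, and $n+1$ ways in the sandwich. The second number is the Helly number of $R^n$.

Three ideas are borrowed. Drawing a prescribed graph in a labeled grid goes back to Hirsch, Papadimitriou and Vavasis [4] and Papadimitriou [11]. Adversary arguments based on concentration of measure are in the tradition of Nemirovski and Yudin [10]. Helly numbers also appear in a different problem with set-valued information, studied by Raman, Subedi and Tewari [12].

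## 2. THE MAPS AND THE LABELINGS

Let $B$ be the closed Euclidean unit ball of $R^n$, $n\ge 2$. A *Kakutani map* $\Gamma$ assigns to each $x\in R^n$ a nonempty compact convex set $\Gamma(x)\subset B$, and has a closed graph. The role of $f(x)$ is played by $x-\Gamma(x)$. Thus the homotopy becomes

$$x\in\lambda\Gamma(x),\qquad 0\le\lambda\le1, \tag{1}$$

and the solutions sought are the fixed points of $\Gamma$.

An *evaluation* at $x$ returns some $y\in\Gamma(x)$. As in Merrill's algorithm, we have no control over which one.

A *scalar labeling* is a rule $L(v,y)\in\{1,\dots,n+1\}$. Here $v$ is a vertex $x$ in $R^n$ or a vertex $(x,t)$ in the sandwich, and $y\in\Gamma(x)$ is the value returned for that vertex. No regularity of $L$ is assumed. Storing values of $\Gamma$ and labeling by their interpolant is excluded, since that amounts to keeping the vector labels.

In complementary pivoting, the entering vertex replaces the older vertex with the same label. In $R^n$ the path crosses facets labeled $1,\dots,n$, and it stops when label $n+1$ appears. In the sandwich, as in Kuhn and MacKinnon [6], it crosses facets labeled $1,\dots,n+1$, and it stops at the boundary.

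Our lower bounds hold for a wider class of methods.

**Definition 1.** A *question* consists of a point $x$ and an arbitrary function $\chi:B\to\{1,\dots,m\}$. Its answer is $\chi(y)$, where $y$ is returned by an evaluation at $x$. An *$m$-label procedure* is a deterministic rule which, given the answers so far, either asks a question or halts and reports a point of $R^n$.

**Definition 2.** A deterministic procedure is *scalar on* a set $W$ if its questions at points of $W$ have answers in $\{1,\dots,n+1\}$, and it halts and reports a point whenever such an answer is $n+1$. At points outside $W$ it may see $y$ itself.

Complementary pivoting with any scalar labeling, on any triangulation of $R^n$, is scalar on every set that avoids the starting simplex. The algorithm of [2], including its modified pivoting, is scalar on every set interior to an orthant.

## 3. THE PATH IN $R^n$

We first construct the family of maps. It is convenient to work in the ball $D$ of radius 5 about the origin, and to rescale afterwards.

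Choose a finite set $N$ of unit vectors such that any $n$ of them are linearly independent and every unit vector is within $1/8$ of one of them. Call $M\subset N$ *one-sided* if some unit vector $b$ satisfies $c\cdot b>0$ for all $c\in M$. Every subset with at most $n$ elements is one-sided. Since $N$ is finite, there is $\beta\in(0,1/2]$ such that for every one-sided $M$ we can choose $b$ with $c\cdot b\ge\beta$ on $M$.

For $p\ne0$ write $\hat p=p/|p|$, and put

$$N^+(p)=\{c\in N: c\cdot\hat p\ge 1/4\},\qquad N^-(p)=\{c\in N:|c+\hat p|\le1/8\}.$$

Both sets are nonempty. Define

$$N(p)=\begin{cases}N&\text{if }|p|\le2,\\ N^+(p)\cup N^-(p)&\text{if }2<|p|\le3,\\ N^+(p)&\text{if }|p|>3.\end{cases}$$

Every unit vector $b$ has the following two properties.

**(N1)** If $|p|>2$ and $b\cdot\hat p\ge-1/4$, then $c\cdot b>0$ for some $c\in N^+(p)$.

Indeed, the unit bisector of $b$ and $\hat p$ has inner product at least $\sqrt{3/8}>1/2$ with each of them. Take $c$ within $1/8$ of this bisector.

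**(N2)** If $|p|\le3$, then $c\cdot b>0$ for some $c\in N(p)$.

This is clear for $|p|\le2$. Otherwise either (N1) applies, or $b\cdot\hat p<-1/4$ and any $c\in N^-(p)$ will do.

Let $P\subset D$ be a finite set such that every point of $D$ is within $1/48$ of $P$. For $p\in P$ choose a continuous function $\phi_p:R^n\to[-10,\beta]$ that equals $\beta$ when $|x-p|\le1/24$ and equals $-10$ when $|x-p|\ge1/12$.

The family $\mathcal F$ has one member for each *center* $p\in P$ and *normal* $c\in N(p)$. For $x\in D$ this member is given by

$$C(x)=\{y\in D:\ c\cdot(x-y)\ge\phi_p(x)\},\qquad \Gamma(x)=\min\{1,\,5-|x|\}\,C(x).$$

Outside $D$ it is $\Gamma(x)=\{0\}$. We call the member *active* at $x$ if $|x-p|<1/12$. If it is not active, then $C(x)=D$.

For $|x|\le4$ the set $C(x)$ contains $x-c$. For $4\le|x|\le5$ it contains $0$: if the member is active there, then $|p|>3$, and so $c\cdot x\ge|p|/4-1/12>\beta$.

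Thus $C(x)$ is a nonempty cap of $D$ whose height varies continuously. It follows that $\Gamma$ has compact convex values and is even continuous in the Hausdorff metric. Also $\Gamma(x)\subset C(x)$ on $D$, so $\Gamma$ has no fixed point within $1/24$ of $p$.

**Lemma 1.** Let $x,z\in R^n$, and let $\Gamma_1,\dots,\Gamma_n\in\mathcal F$, with repetitions allowed. There is $\Gamma_0\in\mathcal F$ such that

(i) every fixed point of $\Gamma_0$ is at distance at least $1/48$ from $z$;

(ii) $\Gamma_0(x)\cap\Gamma_1(x)\cap\dots\cap\Gamma_n(x)\neq\emptyset$.

*Proof.* Choose $p\in P$ within $1/48$ of the point of $D$ nearest to $z$. All fixed points lie in $D$, so every member with center $p$ satisfies (i). It remains to choose the normal $c\in N(p)$.

If $|x|\ge4$, every member contains $0$ at $x$, and any $c$ will do. Suppose $|x|<4$. Let $M$ be the set of normals of those among $\Gamma_1,\dots,\Gamma_n$ that are active at $x$. This set is one-sided.

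If a unit vector $b$ has inner product at least $\beta$ with the normals of all active members under consideration, then $x-b$ is a common point. This settles the case $|x-p|\ge1/12$. In the remaining case it is enough to find $c\in N(p)$ for which $M\cup\{c\}$ is one-sided.

*Case (a): $|p|\le3$.* Take a unit vector $b$ that is positive on $M$, and apply (N2).

*Case (b): $|p|>3$.* Each active center $p'$ is within $1/6$ of $p$. Hence $|p'|>2$ and

$$|\hat p'-\hat p|\le 2|p'-p|/|p|<1/9.$$

Each $a\in M$ therefore satisfies either $a\cdot\hat p>0$ or $|a+\hat p|<1/4$.

If all elements of $M$ satisfy the first inequality, take $b=\hat p$ and any $c\in N^+(p)$.

Otherwise choose $a\in M$ with $|a+\hat p|<1/4$, and extend $M$ to a basis of $R^n$. Since $n\ge2$, there is a unit vector $b$ orthogonal to $a$ and positive on all the other basis vectors. Then

$$b\cdot\hat p=b\cdot(a+\hat p)>-1/4.$$

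By (N1), some $c\in N^+(p)$ has $c\cdot b>0$. For small $\tau>0$ the vector $b+\tau a$ is positive on all of $M\cup\{c\}$. #

**Theorem 1.** Let $n\ge2$, and let $W\subset B$ be a closed ball of radius $r>0$. There is a finite family of Hausdorff-continuous Kakutani maps with the following properties. Each has its values in $W$, and outside $W$ each has the center of $W$ as its only value. For every procedure that is scalar on $W$, there are a member of the family and a choice of returned values for which the procedure either never halts, or reports a point at distance at least $r/240$ from every fixed point.

*Proof.* Identify $W$ with $D$ by a similarity, and use $\mathcal F$. The distance $1/48$ becomes $r/240$.

Call an answer to $(x,\chi)$ *neutral* if it belongs to $\chi(\Gamma(x))$ for every $\Gamma\in\mathcal F$. Outside $D$ all members return the same value. Inside $D$, give a neutral answer from $\{1,\dots,n\}$ as long as one exists. The history so produced is consistent with every member of $\mathcal F$.

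If this continues forever, the procedure never halts. If the procedure halts and reports $z$, part (i) of Lemma 1 supplies a member on which it fails.

The remaining possibility is a question $(x,\chi)$ for which none of $1,\dots,n$ is neutral. For each $i\le n$ choose $\Gamma_i$ with $i\notin\chi(\Gamma_i(x))$. Let $z$ be the point that the procedure reports on receiving the answer $n+1$. Apply Lemma 1, and let $y$ belong to the intersection in (ii).

Since $y\in\Gamma_i(x)$, we have $\chi(y)\ne i$ for each $i\le n$. Hence $\chi(y)=n+1$. The whole history, including this last answer, is consistent with $\Gamma_0$. By (i), the reported point $z$ is far from the fixed points of $\Gamma_0$. #

Note: A pivoting method need not evaluate any vertex twice, so the returned values can be taken from a single selection $g(x)\in\Gamma(x)$. If $W$ is interior to an orthant, then every nonzero solution of (1) is interior to that orthant. The failure is therefore unrelated to the boundary degeneracies excluded in [2].

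## 4. THE PATH IN THE SANDWICH

We now allow $n+1$ answers, none of which forces a halt. The first step is to recover a vector label from such answers.

**Lemma 2.** Let $0<\delta\le1$. There is an $(n+1)$-label procedure that asks at most $(9/\delta)^{n+1}$ questions and reports a point of $B$ at distance less than $\delta$ from the convex hull of the returned values. This holds for any returned values in $B$, wherever the evaluations are made.

*Proof.* Put $\theta=\delta/4$. Let $E$ be a set of unit vectors such that every unit vector is within $\theta$ of $E$. The usual volume bound allows $|E|\le(1+2/\theta)^n\le(9/\delta)^n$. Keep numbers $\alpha_c$, $c\in E$, initially equal to $-1$, and consider the system

$$c\cdot z\le\alpha_c+\theta,\qquad c\in E. \tag{2}$$

If (2) has no solution, Helly's theorem [5] gives at most $n+1$ of its inequalities with no common solution. Ask which of these is the first to be violated by the returned value $y$. Increase the corresponding $\alpha_c$ by $\theta$, and repeat.

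The initial system has no solution, so at least one question is asked. From then on, for each $c$, some returned value satisfies $c\cdot y\ge\alpha_c$. In particular $\alpha_c\le1$. Hence (2) has a solution $z$ after at most $2|E|/\theta\le(9/\delta)^{n+1}$ questions.

This solution satisfies $(1-\theta)|z|\le1+\theta$, so $|z|\le5/3$. Given a unit vector $b$, choose $c\in E$ within $\theta$ of $b$, and a returned value $y$ with $c\cdot y\ge\alpha_c$. Then

$$b\cdot z\le c\cdot z+\tfrac53\theta\le c\cdot y+\tfrac83\theta\le b\cdot y+\tfrac{11}3\theta .$$

By separation, $z$ is within $11\theta/3<\delta$ of the convex hull. Report the projection of $z$ on $B$, which is no farther from the hull. #

The second step is to show that a complementary path can carry out such a procedure. Its position in the grid will record the earlier answers.

Put $d=n+1\ge3$. An *$\eta$-tree* is a finite rooted tree with the following data.

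* Each node $\nu$ has a *site* $w_\nu\in R^n$. The root has site $0$, and sites of adjacent nodes are within $\eta$ of each other.
* Each node $\nu$ that is not a leaf has at most $d$ children, and a function $\chi_\nu$ from $B$ to its children.

**Lemma 3.** Given an $\eta$-tree with $0<\eta\le1/4$, there are a Freudenthal triangulation of $R^n\times[0,1]$ with mesh at most $\eta$, a scalar labeling, and a starting facet in $t=0$ with the following property. For any returned values $y(v)\in B$, the complementary path ends in $t=1$ and determines a branch from the root to a leaf such that:

(i) For each nonleaf $\nu$ on the branch, the path has a vertex $v=(x,t)$ with $|x-w_\nu|\le\eta$, and the next node is $\chi_\nu(y(v))$. All other labels on the path are independent of the returned values.

(ii) Every vertex $(x,t)$ of the path has $x$ within $2\eta$ of a site on the branch. For vertices of the last facet, $x$ is within $\eta$ of the site of the leaf.

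*Proof.* **Step 1: moves.** Read indices modulo $d+1$. Let $u^1,\dots,u^d$ be the coordinate vectors of $R^d$, with $u^d$ in the $t$ direction, and let $u^0=-(u^1+\dots+u^d)$. Up to scale, the only linear relation among these vectors is that their sum is zero. In particular, any three are independent.

The simplices of the Freudenthal triangulation with grid size 1 are the closed lattice walks that use each of the steps $-u^0,\dots,-u^d$ once. Let $\sigma$ be the simplex with vertices $v^0=0$ and $v^j=v^{j-1}-u^j$.

A *move of type $j$* leads from $\sigma$ to $\sigma+u^j$ in $d$ pivots. Pivot $k$ removes $v^{j+k-1}$ and brings in $v^{j+k}+u^j$. It produces

$$\{v^{j+k},\dots,v^{j+d},\ v^{j+1}+u^j,\dots,v^{j+k}+u^j\}.$$

Since $v^{j+d}=v^j+u^j$, this is a closed walk of the required kind. For $k=d$ it is $\sigma+u^j$. The same move can be made from any lattice translate of $\sigma$.

Suppose a move of type $i$ arrives at $\sigma+q$. The vertices brought in are $q+v^b$ with $b\ne i$, and the last of them is $q+v^{i-1}$. A following move of type $j$ begins by removing $q+v^j$. The $d$ ways of continuing therefore correspond exactly to the types

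$$j\ne i-1. \tag{3}$$

A move of type $d$ from $\sigma+q$ begins by crossing a horizontal facet at the height of $q$.

**Step 2: a drawing of the tree.** A *segment of type $j$* is a directed segment in the direction $u^j$. Begin with a segment of type $d$ from the origin to $(0,1/2)$. Its endpoint represents the root.

Suppose the point representing $\nu$ has been reached by a segment of type $i$. Assign distinct types $j\ne i-1$ to the children of $\nu$. Join $\nu$ to each child $\nu'$ by a route of at least $d+1$ segments, with successive types $j,j+1,j+2,\dots$.

Every vector is a combination of the $u^j$ with positive coefficients. Divide these coefficients by a large integer and repeat the cycle of types that many times. In this way the route can be made to end at $(w_{\nu'},1/2)$, and to stay as close as we wish to the straight segment from $(w_\nu,1/2)$.

At a leaf, continue the cycle with very short segments until type $d$ is due. Make that last segment rise above $t=1$.

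We now perturb the lengths of all segments slightly. We keep the nodes, routes and final vertical segments within $\eta/2$ of their intended positions. We claim that, for generic lengths, two segments with no common endpoint in the tree are disjoint.

Consider the chain of segments joining two such segments in the tree. Call those strictly between them *inner*; there is at least one. Suppose an inner segment has a type different from the types of both end segments. By the independence of any three directions, the lines of the end segments can then meet only if the lengths satisfy a nontrivial linear equation. Choose rational lengths that avoid these finitely many equations.

Otherwise the chain uses at most two types. A common point would give a relation $\sum\pm t_k u^{j_k}=0$, with $t_k\ge0$, and with $t_k>0$ for inner segments. The sign is minus where the chain runs toward the root and plus where it runs away from it. So the type of every inner segment must occur with both signs.

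The chain therefore has two sides, which leave a branching point by segments of types $i\ne j$. These are the only types on the chain. One of these two segments is inner, say that of type $i$. Then type $i$ also occurs on the other side. That side thus has a second segment, of type $j+1$, and so $i=j+1$. Now the first segment of type $j$ is inner as well, and the same reasoning gives $j=i+1$. This is impossible modulo $d+1$, and the claim follows.

**Step 3: no vertex enters twice.** Choose a grid size $s$, with $1/s$ an integer, such that:

* all lengths are multiples of $s$;
* $s\sqrt d\le\eta/2$;
* segments with no common endpoint are more than $s\sqrt d$ apart.

Measure in units of $s$. Each segment is now a succession of moves, and we call its lattice points *stations*. The starting facet is $\{v^0,\dots,v^{d-1}\}$.

We claim that the entering vertices, over the entire drawing, are distinct from one another and from the starting vertices. Suppose two of these vertices coincide, say $q+v^a=q'+v^b$, where $q$ and $q'$ are different stations of the tree. Then

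$$q'-q=v^a-v^b=u^{a+1}+\dots+u^b, \tag{4}$$

where the sum runs over a cyclic interval of at most $d$ indices. Since $|v^a-v^b|\le\sqrt d$, the stations lie on the same segment or on adjacent segments. There are two cases.

*Case (a): one station, say $q'$, comes after the other.* Let $j$ be the type of the move into $q'$. Then $b\ne j$, because $q'+v^b$ is an entering vertex. We can write

$$q'-q=ku^i+k'u^j,\qquad i\ne j,\quad k\ge0,\quad k'\ge1,$$

where (3) holds if $k>0$. The coefficient vectors in this expression and in (4) are nonnegative, and each has a zero entry. They differ by a constant vector, so they are equal. The interval in (4) therefore contains $j$, lies in $\{i,j\}$, and ends at $b\ne j$. This forces $k=1$ and $j=i-1$, contrary to (3).

*Case (b): the stations lie on different segments leaving a branching point.* Then $q'-q=k'u^j-ku^i$, with $i\ne j$ and $k,k'\ge1$. Two coefficients differ by at least 2, which is impossible in (4).

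This proves the claim.

**Step 4: the labels.** Give the starting facet the labels $1,\dots,d$. Proceed away from the origin along the drawing, and give each entering vertex the label of the vertex that is to be removed next.

A choice occurs only at the last vertex entering $\sigma+q$, where $q$ represents a nonleaf $\nu$. For the returned value $y$, give this vertex the label of $q+v^j$, where $j$ is the type assigned to the child $\chi_\nu(y)$. By (3), $q+v^j$ is one of the older vertices. On the route to any particular child this label is known, so the later labels on that route are again constants.

By Step 3, no vertex receives two definitions. Give label 1 to all unused vertices. Complementary pivoting then makes exactly the prescribed moves, until a final vertical segment reaches $t=1$. Properties (i) and (ii) follow from the positions chosen in Step 2 and from $s\sqrt d\le\eta/2$. #

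We recall what is needed about Merrill's algorithm [9], [15]. It uses a triangulation of the sandwich with all vertices in $t=0$ or $t=1$, and with the origin interior to a bottom facet. Let each top vertex $(w,1)$ be assigned a vector $z(w)$. A facet with projected vertices $w^i$ is *feasible* if there are weights satisfying

$$\lambda_i\ge0,\qquad\sum_i\lambda_i=1,\qquad \sum_i\lambda_iw^i=\sum_{i\ \mathrm{top}}\lambda_i z(w^i). \tag{5}$$

For arbitrary vectors $z(w)$, lexicographic pivoting from the bottom facet containing the origin generates distinct feasible facets. The sequence is either infinite or ends with a facet in $t=1$.

Write

$$\Gamma_\varepsilon(x)=\operatorname{conv}\bigcup_{|x'-x|\le\varepsilon}\Gamma(x').$$

**Theorem 2.** Let $n\ge2$ and $0<\varepsilon\le1$. There are a Freudenthal triangulation of $R^n\times[0,1]$ with mesh at most $\varepsilon$, a scalar labeling by $1,\dots,n+1$, and a starting facet in $t=0$, all depending only on $n$ and $\varepsilon$, with the following property. For every Kakutani map $\Gamma$ and all returned values, ordinary complementary pivoting ends in $t=1$. Each vertex $(x,t)$ of the path satisfies

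$$\operatorname{dist}\big(x,\lambda\Gamma_\varepsilon(x)\big)\le\varepsilon \tag{6}$$

for some $\lambda\in[0,1]$. The vertices of the last facet satisfy (6) with $\lambda=1$.

Consequently, as $\varepsilon\to0$, every limit point of the projected paths satisfies (1), and every limit point of the projected last facets is a fixed point of $\Gamma$.

*Proof.* Put $\eta=\varepsilon/4$. Consider Merrill's algorithm on a triangulation whose simplices have projections of diameter at most $\eta$. When a top vertex $(w,1)$ first enters, obtain $z(w)\in B$ from Lemma 2 with $\delta=\eta$.

By (5), the projection of every feasible facet meets $B$. There are only finitely many such facets. So the algorithm ends in $t=1$, after a number of pivots that is bounded independently of the answers.

Its possible histories form a finite tree. Give the site $w$ to each question used in computing $z(w)$. For any other entering vertex, insert a node with one child, sited at the projection of that vertex. Add a root with site $0$, and give each leaf the site of the last entering vertex. Consecutive entering vertices lie in a common simplex, so this is an $\eta$-tree. It does not depend on $\Gamma$.

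Apply Lemma 3. For a given $\Gamma$, the scalar path selects a branch, and thus a run of Merrill's algorithm. In this run, each $z(w)$ is within $\eta$ of $\Gamma_\eta(w)$, by Lemma 2 and Lemma 3(i).

Let $(x,t)$ be a vertex of the scalar path. By Lemma 3(ii), $x$ is within $3\eta$ of all the projected vertices $w^i$ of some feasible facet of the run. For a vertex of the last facet we can use the final facet of the run.

Each $z(w^i)$ occurring in (5) is then within $\eta$ of the convex set $\Gamma_\varepsilon(x)$. Let $\lambda$ be the total weight of the top vertices. The right side of the last equation in (5) is within $\eta$ of $\lambda\Gamma_\varepsilon(x)$, and its left side is within $3\eta$ of $x$. This proves (6). For the final facet, $\lambda=1$.

Finally, let $x_k\to x$ and $\varepsilon_k\to0$, and pass to a subsequence on which the weights $\lambda$ converge. By upper semicontinuity and convexity, for each $\tau>0$ we eventually have $\Gamma_{\varepsilon_k}(x_k)\subset\Gamma(x)+\tau B$. The limit statements follow from (6). #

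Note: The coordinate $t$ is not the homotopy parameter. It supplies the additional exit from each simplex, and room for the branches to pass one another. The systems (2) and (5) are used only in defining the labeling, before $\Gamma$ is known. Each label is either constant or is determined by at most $n+1$ linear inequalities in $y$.

## 5. THE ANALYSIS OF THE NUMBER OF EVALUATIONS

Theorem 2 is an existence result and is not offered as a practical method. It uses up to $(36/\varepsilon)^{n+1}$ evaluations for each vector label, and many more pivots. We now show that exponential cost cannot be avoided, even with far more than $n+1$ labels.

It is enough to consider constant maps $\Gamma(x)\equiv K$. For these, any one returned vector is already a fixed point.

**Theorem 3.** Let $n\ge2$, $0<\delta\le1/2$, and $m\le2e^{(n-1)\delta^2/2}$. Suppose that an $m$-label procedure reports a point at distance less than $\delta$ from $K$, for every constant Kakutani map $\Gamma\equiv K$ and all returned values. Then in some run it makes at least $(2\delta)^{1-n}$ evaluations.

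*Proof.* Let $\kappa(\theta)$ be the normalized measure of a cap of angular radius $\theta$ on the unit sphere. It is proportional to $\int_0^\theta\sin^{n-2}\varphi\,d\varphi$. For $0<\theta\le\pi/2$, substitute $\sin\varphi=\sin\theta\sin\psi$. Since $d\varphi\le\sin\theta\,d\psi$, we obtain

$$\kappa(\theta)\le\tfrac12\sin^{n-1}\theta. \tag{7}$$

We also use Lévy's isoperimetric inequality [8]. If a closed subset of the sphere has measure at least $\kappa(\theta)$, and $\theta+\theta'\le\pi$, then its open angular $\theta'$-neighborhood has measure at least $\kappa(\theta+\theta')$.

Put $\tau=\arcsin\delta$. For each unit vector $c$ let

$$K_c=\{y\in B:c\cdot y\ge\delta\}.$$

Answer each question with a label whose class on the unit sphere has a closure $A$ of measure at least $1/m$. By (7) and the hypothesis on $m$,

$$\kappa(\pi/2-\tau)\le\tfrac12(1-\delta^2)^{(n-1)/2}\le 1/m .$$

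The answer is consistent with $K_c$ whenever $c$ is at angular distance less than $\pi/2-\tau$ from $A$. By Lévy's inequality, the remaining vectors $c$ have measure at most

$$1-\kappa(\pi-2\tau)=\kappa(2\tau)\le\tfrac12(2\delta)^{n-1}.$$

After fewer than $(2\delta)^{1-n}$ questions, the history is therefore consistent with $K_c$ for a set of vectors $c$ of measure greater than $1/2$. If the procedure then reported a point $z$, one of these vectors would satisfy $c\cdot z\le0$. This gives $\operatorname{dist}(z,K_c)\ge\delta$, so the procedure must ask another question. #

Note: For fixed $\delta<1/2$ and large $n$, the hypothesis admits $m=n+1$. By Theorem 3 and Lemma 2, the least number of evaluations needed for constant maps then lies between $(1/(2\delta))^{n-1}$ and $(9/\delta)^{n+1}$.

## 6. GEOMETRIC ILLUSTRATIONS

Take $n=2$ and a point interior to the positive quadrant. For $s>0$, the rule of [2] assigns the labels 1, 2, 3 to the values

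$$f=(-s,2s),\qquad f=(2s,-s),\qquad f=(s/2,s/2).$$

These values lie on a segment that misses the origin. If $x-\Gamma(x)$ is this segment throughout a neighborhood, then arbitrarily small completely labeled triangles can occur there, with no solution nearby. This is the familiar objection to scalar labels. It concerns a single rule.

To see the role of Helly's theorem, take a triangle in $B$ with corners $a_1,a_2,a_3$, and let $K_i$ be the side opposite $a_i$. The three constant maps $\Gamma\equiv K_i$ have no common fixed point. Under any question with two answers, two corners receive the same answer, and every side contains one of those corners. Thus no such question can be sure to exclude a side.

This example does not prove Theorem 1, because the stopping label carries information. One can assign label 3 when $y=a_3$, label 1 when $y\notin K_1$, and label 2 otherwise. After answer $i$ the point $a_i$ is certainly a fixed point. The family of Section 3 is built to prevent this. Whenever neither label 1 nor label 2 is neutral, some member can produce label 3 and make the reported point wrong.

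In the sandwich the triangles of the grid become tetrahedra. All three answers can then be followed by further questions, and by Lemma 2 this is enough.
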